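# A Model-Based Estimator with Pauses Removes Time-Scale Separation in Feedback-Based Optimization of Smooth, Stable, Non-Resonant Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization is usually guaranteed to be stable only when the optimizer is much slower than the plant. For linear plants, an estimator built from a dynamic model is known to lift this restriction. We prove that it can be lifted for every known nonlinear plant that has bounded Lipschitz derivatives, is uniformly exponentially stable under constant inputs, and whose steady-state output determines the disturbance in a Lipschitz way. For such plants, an estimator that converges under all inputs need not exist. Ours is sampled at an arbitrary rate, is independent of the cost, and pauses during large transients. If the reduced cost is smooth and strongly convex, with an $L$-Lipschitz minimizer, the optimum is globally exponentially stable for every optimizer gain. The asymptotic rate is at least the smaller of the optimizer's rate and the open-loop rate. For smooth nonconvex costs on a compact input set, the input approaches the KKT set at every gain. In the strongly convex case, global asymptotic stability at every gain survives sufficiently fast, exponentially stable unmodelled dynamics. In that case also, with an exact model and a disturbance drifting at speed $\nu$, the asymptotic tracking error is $O(L\nu\log(2+L\nu))$. On one fixed plant of the class, no deterministic causal controller improves this order when $\nu\le1$ and $L\nu$ is large.

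## I. Introduction

Power grids, process plants and buildings must be kept near an optimal operating point that shifts with unmeasured disturbances. *Feedback-based optimization* (FBO) does this by running an optimization algorithm in closed loop with the plant [1], [2]. The algorithm is designed for the steady-state map, and the transients that it excites can destabilize it. The general stability theorems therefore ask for a small gain or a long sampling period [3]–[6], and the resulting controllers are slow.

Several works avoid this time-scale separation for particular classes of problems. Bianchi and Dörfler prove stability of the standard controller at every gain under a diagonal dominance condition [7], and for monotone plants under a small-gain condition [8]. Both conditions restrict the cost. A design for linear plants with quadratic costs appears in [9]. He et al. [10] treat minimum-phase nonlinear plants in triangular form, using state feedback and without input constraints.

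The closest work is by Yousefi and Simpson-Porco [11], who treat stable linear time-invariant (LTI) plants with a known model, under a non-resonance condition. Their estimator subtracts the predicted transient from the measurement, much as in internal model control [12]. The estimation error is then independent of the input, so the loop is a cascade and is stable at every gain. Nonlinear plants are left open in [11], and [7] asks for designs that avoid separation under weaker assumptions.

The cascade argument cannot be carried over. A stable nonlinear plant may reveal its disturbance at every steady state and still hide it completely while the input moves. Then no estimator converges for all inputs. In process control, one either updates the estimate only after a steady state is detected [13], or feeds a static optimizer from a dynamic estimator [14], [15]. We know of no global stability theorem for these schemes that holds at every gain under our assumptions.

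*Contributions:* We show that the nonlinear counterparts of the two hypotheses of [11], stability and non-resonance, suffice for smooth plants with a known model. Our estimator combines the correction of [11] with a test that suspends updates during large transients. A counter, in the spirit of average dwell time [16], decides when they resume.

Section III proves global exponential stability at every gain for strongly convex reduced costs, with an asymptotic rate limited only by the optimizer and the open-loop plant. It also treats nonconvex costs on compact input sets. Section IV proves global asymptotic stability at every gain when the estimator uses only the reduced model of a nonlinear two-timescale plant with sufficiently fast stable dynamics. There we also give a counterexample to the corresponding LTI claim in [11]. Section V bounds the tracking error and proves a matching lower bound, on one plant, for all deterministic causal controllers. Thus the limit on the optimizer's *gain* can be removed throughout the class, while a lag logarithmic in the *speed of the optimum* can be unavoidable.

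## II. Background: Gradient Flow for a Nonlinear Plant

Consider the plant
$$\dot x=F(x,u,w),\qquad y=H(x,u,w),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathcal U$, unmeasured disturbance $w\in\mathcal W$ and measured output $y$. The sets $\mathcal U,\mathcal W$ are non-empty, closed and convex subsets of Euclidean spaces. The disturbance is constant unless stated otherwise.

**Assumption 2.1 (Smooth Stable Plant).** $F$ and $H$ have bounded, Lipschitz continuous first derivatives. There are $M,\alpha>0$ such that, for each constant $(u,w)\in\mathcal U\times\mathcal W$, the plant has an equilibrium $\xi(u,w)$ and every solution satisfies
$$\|x(t)-\xi(u,w)\|\le Me^{-\alpha t}\|x(0)-\xi(u,w)\|.\tag{2}$$

Linearizing (2) gives $\|F_x^{-1}\|\le M/\alpha$ at each equilibrium. By the implicit function theorem, $\xi$ and the steady-state map $\pi(u,w):=H(\xi(u,w),u,w)$ have bounded Lipschitz derivatives on $\mathcal U\times\mathcal W$. We assume neither contraction nor observability under time-varying inputs. Corollary 3.4 removes the global bounds on compact operating regions.

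**Assumption 2.2 (Non-Resonance).** There is $\sigma>0$ such that $\|\pi(u,w)-\pi(u,w')\|\ge\sigma\|w-w'\|$ for all $u\in\mathcal U$ and $w,w'\in\mathcal W$.

For LTI plants with unrestricted $w$, these are exactly the Hurwitz and rank conditions of [11]. The second cannot simply be dropped. For $\dot x=-x+wu$, $y=x$ and the cost $u^2+(y-1)^2$, a controller resting at the optimum for $w=0$ sees $y=0$ whatever $w$ is.

The control objective is to reach a solution of
$$\min_{u\in\mathcal U}\ J(u,w):=f(u)+g(\pi(u,w)).\tag{3}$$

**Assumption 2.3 (Cost).** The reduced cost $J(\cdot,w)$ is $\mu_J$-strongly convex on $\mathcal U$ with $\ell_J$-Lipschitz gradient, for all $w\in\mathcal W$. Its minimizer $\varphi(w)$ is $L$-Lipschitz in $w$, where $L\ge1$.

This holds in the setting of [11]. If $w$ were known, one could use the projected gradient flow
$$\tau\dot u=P_{\mathcal U}\big(u-\eta\nabla_uJ(u,w)\big)-u,\qquad u(0)\in\mathcal U,\tag{4}$$
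which leaves $\mathcal U$ invariant. Under Assumption 2.3 we always take $\eta\in(0,2\mu_J/\ell_J^2)$. The projected gradient map is then a contraction with factor $\rho=(1-2\eta\mu_J+\eta^2\ell_J^2)^{1/2}<1$, so (4) contracts distances at the rate $r:=(1-\rho)/\tau$. With $\kappa:=(1+\rho)/(1-\rho)$,
$$\tfrac{d}{dt}\|u-\varphi(w)\|\le-r\|u-\varphi(w)\|,\qquad \|\dot u\|\le\kappa r\|u-\varphi(w)\|.\tag{5}$$
Comparing a solution with its time shifts also shows that $\|\dot u\|$ is nonincreasing. Standard FBO replaces $\pi(u,w)$ in (4) by $y$, and its general stability guarantees require a large $\tau$ [3].

## III. Estimator-Based FBO for Nonlinear Plants

### A. Estimator Design

Fix any sampling period $\Delta>0$, and write $t_k=k\Delta$, $I_k=[t_k,t_{k+1})$ and $u_k=u(t_k)$. The estimator stores a model state $\hat x$, an estimate $\hat w_k\in\mathcal W$, and an integer counter $q_k$ with $q_0=0$. On $I_k$,
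$$\dot{\hat x}=F(\hat x,u,\hat w_k),\tag{6a}$$
$$\tau\dot u=P_{\mathcal U}\big(u-\eta\nabla_uJ(u,\hat w_k)\big)-u.\tag{6b}$$
The predicted transient, the input movement and the prediction error are
$$\hat e_k:=\hat x(t_k)-\xi(u_k,\hat w_k),\qquad m_k:=\sup_{t\in I_k}\|u(t)-u_k\|,$$
$$\tilde y_k:=y(t_{k+1})-H(\hat x(t_{k+1}^-),u_{k+1},\hat w_k).$$
The design parameters are $\delta>0$ and an integer $N\ge1$. Period $k$ is *quiet* if
$$b_k:=\|\hat e_k\|+m_k\le\delta\,(1+\|\tilde y_k\|),\tag{7}$$
and *active* otherwise. At time $t_{k+1}$, one of three rules applies.

1. If the period is active, set $q_{k+1}=q_k+N$.
2. If it is quiet and $q_k\ge1$, set $q_{k+1}=q_k-1$.
3. If it is quiet and $q_k=0$, set $q_{k+1}=0$ and *update*:

$$\begin{aligned}\hat w_{k+1}&\in\arg\min_{v\in\mathcal W}\|\pi(u_{k+1},v)-\pi(u_{k+1},\hat w_k)-\tilde y_k\|,\\ \hat x(t_{k+1})&=\hat x(t_{k+1}^-)+\xi(u_{k+1},\hat w_{k+1})-\xi(u_{k+1},\hat w_k).\end{aligned}\tag{8}$$

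Periods of the first two types are *pauses*. In them, $\hat w_{k+1}=\hat w_k$ and $\hat x$ is not reset. A minimizer in (8) exists by Assumption 2.2, and any choice is allowed.

The signal $\pi(u_{k+1},\hat w_k)+\tilde y_k$ is the measurement minus the predicted transient, as in [11]. The reset in (8) moves the model's equilibrium and preserves its transient. As a result, an error in $\hat w_k$ corrupts the predicted transient only through a product with $b_k$. The test (7) keeps this product small. The counter gives errors amplified in active periods time to decay.

### B. Stability Analysis

We first analyze the estimator under an arbitrary input. For later use, let $w$ vary continuously in $\mathcal W$, and add perturbations $d_x,d_y$ to the two equations in (1). Put
$$w_k=w(t_k),\quad \tilde w_k=w_k-\hat w_k,\quad e_k=x(t_k)-\xi(u_k,w_k),\quad j_k=\|\hat w_{k+1}-\hat w_k\|,$$
$$d_k=\sup_{t\in I_k}\|w(t)-w_k\|+\int_{I_k}\|d_x\|\,dt+\|d_y(t_{k+1})\|.$$
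The next result is proved in the Appendix.

**Proposition 3.1 (Updates Contract, Pauses Do No Harm).** Let Assumptions 2.1 and 2.2 hold. Fix $\Delta>0$ and $\lambda\in(0,\alpha)$, and let $\theta=e^{-\lambda\Delta}$. There are $\delta\in(0,1]$, $N\ge1$, $\theta_0\in(0,\theta)$ and $K\ge1$, depending only on the plant, $\Delta$ and $\lambda$, with the following property. For every continuous input with values in $\mathcal U$, there are sequences satisfying
$$\|\tilde w_k\|\le E_k\le K(\|\tilde w_k\|+\|e_k-\hat e_k\|),\quad \|e_k\|\le W_k\le K\|e_k\|,\quad\|\hat e_k\|\le\hat W_k\le K\|\hat e_k\|,$$
such that:

(i) $E_{k+1}\le\theta E_k+Kd_k$ at updates, and $E_{k+1}\le E_k+Kd_k$ at pauses;

(ii) $j_k\le2E_k+Kd_k$, and $\sum_{i<k}j_i\le K\big(E_0+\sum_{i<k}d_i\big)$;

(iii) $W_{k+1}\le\theta_0W_k+K(m_k+d_k)$ and $\hat W_{k+1}\le\theta_0\hat W_k+K(m_k+j_k)$;

(iv) if $\sum_kd_k<\infty$ and $m_k\to0$, then there are finitely many pauses and $\tilde w_k,e_k,\hat e_k\to0$.

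The same holds for any smaller $\delta$ and larger $N$.

From now on, the estimator is tuned as in Proposition 3.1, without reference to $f$, $g$, $\eta$ or $\tau$. Let $u^\star=\varphi(w)$ and $x^\star=\xi(u^\star,w)$, and for $t\in I_k$ define
$$\mathcal E(t):=\|x(t)-x^\star\|+\|\hat x(t)-x^\star\|+\|\hat w_k-w\|+\|u(t)-u^\star\|.$$
Let $-\alpha^\star$ be the largest real part of an eigenvalue of $A^\star:=F_x(x^\star,u^\star,w)$. The letters $C,c$ denote positive constants that may change from line to line. Unless noted, they depend only on the plant, the estimator parameters and the number $\mu$ below.

**Theorem 3.2 (Unconditional Stability for Nonlinear Plants).** Let Assumptions 2.1–2.3 hold, let $\tau>0$ be arbitrary, and take any $\mu\in(0,\lambda)$ with $\mu\le r$. For each constant $w\in\mathcal W$, every solution of (1), (6)–(8) has the following properties.

(i) $\mathcal E(t)\le CL\,\mathcal E(0)\,e^{-ct/\log(2L)}$. In particular, the optimal equilibrium is globally exponentially stable.

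(ii) The pauses have total duration $T\le C\log(2L)\log(2+L\mathcal E(0))$, with $T=0$ if $L\mathcal E(0)\le c$. Moreover,
$$\mathcal E(t)\le CL\,\mathcal E(0)\,e^{-\mu(t-T)}.$$

(iii) $\limsup_{t\to\infty}t^{-1}\log\mathcal E(t)\le-\min\{\alpha^\star,r\}$.

For small $\tau$, part (iii) says that the loop converges asymptotically at least at the rate of the dominant open-loop eigenvalue at the optimum. Part (ii) shows that the pauses add only a logarithmic delay.

*Proof of Theorem 3.2:* Here $d_k=0$. Put $\gamma=e^{-\mu\Delta}\in(\theta,1)$ and $p_k=\|u_k-\varphi(\hat w_k)\|$. By (5),
$$m_k\le2p_k,\qquad p_{k+1}\le e^{-r\Delta}p_k+Lj_k.\tag{9}$$
Define
$$S_k=\max\Big\{p_k,\ \frac{\theta-\theta_0}{4K}(W_k+\hat W_k)\Big\},\qquad Z_k=S_k+\frac{2L}{\gamma-\theta}E_k.\tag{10}$$
Proposition 3.1(iii) and (9) give
$$S_{k+1}\le\gamma S_k+Lj_k.\tag{11}$$
At a pause, $j_k=0$ and $E_{k+1}\le E_k$. At an update, $j_k\le2E_k$ and $E_{k+1}\le\theta E_k$. Hence
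$$Z_{k+1}\le Z_k\ \text{ at pauses},\qquad Z_{k+1}\le\gamma Z_k\ \text{ at updates}.\tag{12}$$
The Lipschitz bounds and Grönwall's inequality give $Z_0\le CL\mathcal E(0)$, and $\mathcal E(t)\le CZ_k$ on $I_k$.

We next locate the active periods. We have $b_k\le CS_k$, and
$$\|e_{k+1}\|+\|\hat e_{k+1}\|\le C(\|e_k\|+\|\hat e_k\|+m_k)\le CS_k.$$
Assumption 2.2 therefore gives $\|\tilde y_k\|\ge\sigma\|\tilde w_k\|-CS_k$. Inserting these bounds in the negation of (7),
$$\text{period $k$ active}\quad\Longrightarrow\quad1+\|\tilde w_k\|\le CS_k.\tag{13}$$

Divide the periods into consecutive *cycles*, each ending with its first update. Consider a cycle starting at $k$, so that $q_k=0$. Until it ends, the estimate is constant and $S_{k+l}\le\gamma^lZ_k$ by (11). By (13), the cycle contains a finite number $i$ of active periods. The counter rules then fix its length as $G=1+(N+1)i$.

If $i\ge1$, the last active period has offset at least $i-1$, so (13) gives $\|\tilde w_k\|\le C\gamma^iZ_k$. This is also true for $i=0$. Let $\gamma_1=\gamma^{1/(N+1)}$. For $0\le l<G$ we have $\gamma^i\le\gamma_1^l$ and $E_{k+l}\le C(\|\tilde w_k\|+S_{k+l})$. Together with (12), this yields
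$$Z_{k+l}\le\min\{1,\ C_0L\gamma_1^l\}\,Z_k$$
for a constant $C_0\ge\gamma^{-1/2}$.

Choose $s\in(0,1]$ with $(C_0L)^s=\gamma^{-1/2}$, so that $s\ge c/\log(2L)$. Since $\min\{1,z\}\le z^s$ and $\gamma^{1/2}\le\gamma_1^s$,
$$Z_{k+l}\le\gamma^{-1/2}\gamma_1^{sl}Z_k,\qquad Z_{k+G}\le\gamma Z_{k+G-1}\le\gamma_1^{sG}Z_k.$$
Chaining the cycles gives $Z_k\le\gamma^{-1/2}\gamma_1^{sk}Z_0$ for all $k$. This proves (i).

By (13), an active period requires $Z_k\ge c$. There are thus at most $C\log(2L)\log(2+Z_0)$ active periods, and none if $Z_0<c$. The number of pauses is $N+1$ times the number of active periods. Part (ii) now follows from (12).

For (iii), put $\tilde e_k=e_k-\hat e_k$. All late periods are updates, $b_k\to0$, $\tilde e_k\to0$ and $u_k\to u^\star$. Relations (21)–(23) in the Appendix then give
$$\tilde e_{k+1}=e^{A^\star\Delta}\tilde e_k+o(\|\tilde e_k\|+\|\tilde w_k\|),\qquad\|\tilde w_{k+1}\|\le C\|\tilde e_k\|+o(\|\tilde w_k\|).$$
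Given $\alpha'<\alpha^\star$, choose a norm $|\cdot|$ in which $|e^{A^\star\Delta}|<e^{-\alpha'\Delta}$. For small $s'>0$, the quantity $|\tilde e_k|+s'\|\tilde w_k\|$ eventually contracts by $e^{-\alpha'\Delta}$ in each period. Thus $\tilde w_k$, $j_k$ and $x-\hat x$ decay at every rate below $\alpha^\star$. By (9), $u-u^\star$ decays at every rate below $\min\{\alpha^\star,r\}$. So does $x-x^\star$, because
$$\dot x=A^\star(x-x^\star)+o(\|x-x^\star\|)+O(\|u-u^\star\|).\qquad\square$$

### C. Nonconvex Costs and Compact Operating Regions

When $\pi$ is nonlinear, $J$ is often nonconvex even if $f$ and $g$ are convex. The same estimator covers this case, because its estimate has finite total variation whatever the optimizer does.

**Theorem 3.3 (Unconditional Convergence for Nonconvex Costs).** Let Assumptions 2.1 and 2.2 hold, let $\mathcal U$ be compact, and let $f,g$ have locally Lipschitz gradients. For all $\eta,\tau>0$ and each constant $w$, every solution of (1), (6)–(8) has finitely many pauses. Moreover, $\hat w_k\to w$ exponentially, $x(t)-\xi(u(t),w)\to0$, and $u(t)$ approaches the set of KKT points of (3).

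*Proof of Theorem 3.3:* Proposition 3.1(ii) gives $\sum j_k<\infty$. Hence $(u,\hat w_k)$ stays in a compact convex set, on which $J$ and $\nabla_uJ$ are Lipschitz. On $I_k$, the variational inequality for the projection gives
$$\tfrac{d}{dt}J(u,\hat w_k)\le-(\tau/\eta)\|\dot u\|^2.$$
The jumps of $J$ are summable and $J$ is bounded, so $\dot u$ is square integrable and $m_k\to0$. The claims about the pauses, $\hat w_k$ and $x$ follow from Proposition 3.1(iv) and (i).

The residual $P_{\mathcal U}(u-\eta\nabla_uJ(u,w))-u$ differs from $\tau\dot u$ by $O(\|\tilde w_k\|)$, so it is square integrable. It is Lipschitz in time, since $\dot u$ is bounded, and therefore tends to zero. Its zeros are the KKT points, and compactness completes the proof. $\square$

The next statement admits, for example, bilinear and polynomial plants.

**Corollary 3.4 (No Growth Conditions).** Let $F,H$ be $C^2$ and let $\mathcal U,\mathcal W$ be compact. Suppose that:

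- for each $(u,w)$, the plant has a globally asymptotically stable equilibrium with Hurwitz Jacobian;
- each $\pi(u,\cdot)$ is injective on $\mathcal W$, with injective derivative;
- a compact set $\mathcal X$ contains all these equilibria in its interior and is forward invariant under all signals in $\mathcal U\times\mathcal W$.

Then these conditions can replace Assumptions 2.1 and 2.2 in Theorems 3.2, 3.3 and 5.1, for initial states $x(0),\hat x(0)\in\mathcal X$.

*Proof of Corollary 3.4:* The implicit function theorem makes $\xi$ a $C^2$ map. By compactness, Assumption 2.2 holds, and (2) holds for all $x(0)$ within distance one of $\mathcal X$. These trajectories stay in a ball. Cutting off $F$ and $H$ far from this ball and from $\mathcal U\times\mathcal W$ gives the global derivative bounds.

The proofs use (2) only through (20). They do so at the states $x(t_k)$ and $\hat x(t_k)$ and, in quiet periods, at $x(t_k)-\hat e_k$. While $x,\hat x\in\mathcal X$, the error $\tilde y_k$ is bounded, so a quiet period has $\|\hat e_k\|+\|\hat e_{k+1}\|\le Cb_k\le C\delta$, with $C$ independent of $\delta$. For small $\delta$, the state $x(t_k)-\hat e_k$ is thus within distance one of $\mathcal X$, and the reset (8) keeps $\hat x$ in $\mathcal X$. By induction, every use of (2) is valid. $\square$

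## IV. Estimator-Based FBO for Nonlinear Two-Timescale Plants

### A. Design Based on the Reduced Model

Now let the plant be
$$\dot x=F_1(x,\zeta,u,w),\qquad\varepsilon\dot\zeta=F_2(x,\zeta,u,w),\qquad y=H_1(x,\zeta,u,w).\tag{14}$$

**Assumption 4.1 (Two-Timescale Plant).** $F_1,F_2,H_1$ are globally Lipschitz. For frozen $(x,u,w)$, the system $\dot\zeta=F_2$ has an equilibrium $\bar\zeta(x,u,w)$ that is globally exponentially stable, uniformly in $(x,u,w)$. Assumptions 2.1–2.3 hold for the reduced model $F=F_1(x,\bar\zeta,u,w)$, $H=H_1(x,\bar\zeta,u,w)$.

We build (6)–(8) from the reduced model and drive it with the true output.

For LTI plants, [11, Theorem 4.1] states that a continuous-time estimator built from the reduced model gives stability for all $\tau>0$ once $\varepsilon$ is small. That statement fails. Take $\mathcal U=\mathbb R$, $f=u^2/2$, $g=27y^2/2$ and
$$\dot x=-x+w,\quad\varepsilon\dot\zeta_1=-\zeta_1+u,\quad\varepsilon\dot\zeta_2=-\zeta_2+\zeta_1,\quad y=x+\zeta_2.$$
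All hypotheses of that theorem hold. For any admissible step size and fixed estimator gain, and with $\tau=\eta\varepsilon$, its control law reads
$$\varepsilon\dot u=-u-27\zeta_2-27(x-\hat x+\hat w).$$
As $\varepsilon\to0$, the closed-loop matrix multiplied by $\varepsilon$ tends to a block triangular matrix. Its $(\zeta_1,\zeta_2,u)$ block has characteristic polynomial $(s+1)^3+27$, which has two roots with real part $1/2$. The loop is therefore unstable for every small $\varepsilon$.

The proof in [11] omits a term in $\dot u$ when differentiating the quasi-steady state. Sampling controls this term, because the optimizer moves most slowly just before each sample.

### B. Stability Analysis

**Theorem 4.1 (Unconditional Stability Based on a Reduced Model).** Under Assumption 4.1, there is $c>0$, depending only on the plant and the estimator, with the following property. If $0<\varepsilon\le c/(\kappa L)$, then for each constant $w$ and all $\tau>0$, the optimal equilibrium of (14), (6)–(8) is globally asymptotically stable and locally exponentially stable.

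*Proof of Theorem 4.1:* Here $C$ is independent of $\varepsilon$, $\tau$ and the cost. We use a standard estimate for systems with varying parameters; cf. [17, Sec. 9.6]. Let $\Gamma$ be globally Lipschitz, and let $\dot z=\Gamma(z,p)$ have a uniformly globally exponentially stable equilibrium $\bar z(p)$. Fix a time in which every frozen flow halves the distance to its equilibrium. Grönwall comparison with frozen flows over intervals of at most that length shows that $\bar z$ is Lipschitz. On iteration, it also shows that solutions of $\dot z=\Gamma(z,p(t))+d(t)$ satisfy, for some $\omega>0$,
$$\|z(t)-\bar z(p(t))\|\le Ce^{-\omega t}\|z(0)-\bar z(p(0))\|+C\int_0^te^{-\omega(t-s)}(\|\dot p\|+\|d\|)\,ds.\tag{15}$$

Put $e=x-\xi(u,w)$ and $\tilde\zeta=\zeta-\bar\zeta(x,u,w)$. The plant is the reduced model with perturbations $\|d_x\|,\|d_y\|\le C\|\tilde\zeta\|$, and $\|\dot x\|\le C(\|e\|+\|\tilde\zeta\|)$. Apply (15) to the fast equation in the time $t/\varepsilon$. Absorb the term in $\tilde\zeta$ by Grönwall's inequality and halve $\omega$. For small $\varepsilon$ this gives
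$$\|\tilde\zeta(t)\|\le Ce^{-\omega t/\varepsilon}\|\tilde\zeta(0)\|+C\int_0^te^{-\omega(t-s)/\varepsilon}(\|e\|+\|\dot u\|)\,ds.\tag{16}$$

Add $\|\zeta-\bar\zeta(x^\star,u^\star,w)\|$ to the definition of $\mathcal E$. Fix $k$ and define the finite quantities
$$\Lambda=\int_0^{t_k}\|\dot u\|,\qquad X=\sum_{i<k}\sup_{I_i}\|e\|,\qquad D=\int_0^{t_k}\|\tilde\zeta\|+\sum_{i=1}^k\|\tilde\zeta(t_i)\|.$$
Since $\|\dot u\|$ is nonincreasing on each $I_i$, Chebyshev's integral inequality gives
$$\int_{I_i}e^{-\omega(t_{i+1}-s)/\varepsilon}\|\dot u(s)\|\,ds\le\frac{\varepsilon}{\omega\Delta}\int_{I_i}\|\dot u(s)\|\,ds$$
for every $\tau$. Integrating (16), and summing it over the sampling times, we obtain
$$D\le C\varepsilon\,(\mathcal E(0)+X+\Lambda).$$
Applying (15) to the slow equation gives $X\le C(\mathcal E(0)+\Lambda+D)$.

By (5), $\int_{I_i}\|\dot u\|\le\kappa(p_i-p_{i+1}+Lj_i)$. Also $\sum_{i<k}d_i\le CD$, so Proposition 3.1(ii) yields
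$$\Lambda\le\kappa\Big(p_0+L\sum_{i<k}j_i\Big)\le C\kappa L\,(\mathcal E(0)+D).$$
Combining the three bounds gives $D\le C\varepsilon\kappa L(\mathcal E(0)+D)$. For $\varepsilon\le c/(\kappa L)$, it follows that $D\le\mathcal E(0)$ for every $k$.

Thus $\int_0^\infty\|\dot u\|$, $\sum_i\sup_{I_i}\|e\|$, $\sum j_i$ and $\sum d_i$ are all at most $C\kappa L\mathcal E(0)$. With (16) and Proposition 3.1(iii), this gives $\sup_t\mathcal E(t)\le C\kappa L\mathcal E(0)$, which proves stability. Proposition 3.1(iv), (9) and (16) give $\mathcal E(t)\to0$.

Finally, if $\mathcal E(0)$ is small, then $b_k\le\delta$ for all $k$ and every period is an update. Summing (9) and Proposition 3.1(i), (iii) from any starting index gives
$$Q_k:=\sum_{i\ge k}\mathcal E(t_i)\le C'\mathcal E(t_k),$$
where $C'$ may depend on $\tau$ and the cost. Hence $Q_{k+1}\le(1-1/C')Q_k$, which proves local exponential stability. $\square$

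## V. Application to Tracking of a Time-Varying Optimum

A fast optimizer is most useful when the disturbance changes. We return to (1) and measure $\mathcal E(t)$ from the instantaneous optimum $\varphi(w(t))$. If $\|\dot w\|\le\nu$, this optimum moves at speed at most $L\nu$. The tracking error divided by $L\nu$ is therefore a time lag.

**Theorem 5.1 (Tracking).** Let Assumptions 2.1–2.3 hold, let $\tau>0$, and take $\mu$ as in Theorem 3.2. For every $\nu$-Lipschitz disturbance with values in $\mathcal W$, every solution of (1), (6)–(8) satisfies
$$\limsup_{t\to\infty}\mathcal E(t)\le C\,L\nu\log(2+L\nu).$$

Once $\tau$ is small enough that $r\ge\mu$, the constant is independent of the cost. The lag is then bounded whenever $L\nu$ is bounded, however large the sensitivity $L$ is.

*Proof of Theorem 5.1:* We may assume $\nu>0$, and we have $d_k\le\nu\Delta$. Define $S_k,Z_k$ by (10) with $W_k$ omitted. Then (11) and $b_k\le CS_k$ still hold, and (12) holds with $CL\nu$ added to each right-hand side.

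In a cycle starting at $k$, an active period at offset $l$ requires $\delta<C\gamma^lZ_k$. The cycle therefore has length $G\le C\log(2+Z_k)$. Hence, for a constant $C_1$ and $0\le l<G$,
$$Z_{k+l}\le Z_k+C_1L\nu\log(2+Z_k),\qquad Z_{k+G}\le\gamma Z_k+C_1L\nu\log(2+Z_k).$$
Use $\log(2+Z)\le\log(2+B)+Z/B$ with $B=2C_1L\nu/(1-\gamma)$. This gives
$$Z_{k+G}\le\tfrac{1+\gamma}{2}Z_k+C_1L\nu\log(2+B).$$
It follows that $\limsup Z_k\le CL\nu\log(2+L\nu)$, first along the starts of cycles and then for all $k$. By Proposition 3.1(iii), $W_k$ obeys the same asymptotic bound. Finally, $\mathcal E(t)\le C(Z_k+W_k+L\nu)$ on $I_k$. $\square$

To see that the logarithm is needed, let $\chi$ be smooth, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. For $\varsigma\in\{0,1\}$ and $\mathcal U=\mathcal W=\mathbb R$, consider
$$\begin{aligned}\dot x_1&=-x_1+u,& y_1&=x_1,\\ \dot x_2&=-x_2+\sqrt{\varsigma^2+(u-x_1)^2}-\varsigma,\qquad& y_2&=w\,\chi\big(x_2/\sqrt{\varsigma^2+w^2}\big),\end{aligned}\tag{17}$$
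with $y_2=0$ if $\varsigma=w=0$. The state $x_2$ records recent actuator motion, which blinds the second sensor.

The plant satisfies (2) for any $\alpha<1$, and $\pi(u,w)=(u,w)$. Viewed as functions of $\varsigma$ as well, both nonlinearities are positively homogeneous of degree one and smooth away from the origin. So for $\varsigma=1$ the plant satisfies Assumptions 2.1 and 2.2. For $\varsigma=0$ it is globally Lipschitz but not smooth.

Under a sinusoidal input of large amplitude, the periodic solution has $x_2\ge2$, and all constant $w\in[-1,1]$ produce the same output. Thus no estimator for (17) converges for all inputs.

Take the costs $f=u^2/2$ and $g=(y_1-2Ly_2)^2/2$, with $L\ge1$. Then Assumption 2.3 holds with $\mu_J=\ell_J=2$ and $\varphi(w)=Lw$. A *causal controller* is any deterministic rule that gives $u(t)$ from $y$ on $[0,t]$, such that the closed loop has a unique solution, with integrable input, on each finite horizon. The controller may know the plant, the cost, $\nu$ and the initial state.

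**Theorem 5.2 (Limit for All Causal Controllers).** Let $\nu>0$, and suppose that
$$h:=\frac15\log\frac{L\nu}{10(\varsigma+\nu)}\ge1.$$
For every causal controller for (17) with $x(0)=0$, there is a $\nu$-Lipschitz disturbance with $w(0)=0$ such that
$$\limsup_{t\to\infty}|u(t)-Lw(t)|\ge L\nu h.$$

For $\varsigma=1$ and $\nu\le1$, the lag is at least $\frac15\log(L\nu/20)$ once $L\nu\ge20e^5$. This matches Theorem 5.1 up to a constant. For $\varsigma=0$ and $L\ge10e^5$, the lag is at least $\frac15\log(L/10)$ however slowly the disturbance moves. So smoothness cannot be weakened to Lipschitz continuity in Theorem 5.1, for any causal controller.

*Proof of Theorem 5.2:* We construct $w$ in rounds, each starting with $w=0$. Note that $x_2\ge0$ at all times. Measure time from the start of a round and put $T=3h+1\le4h$. Consider two continuations. Both equal $\nu t$ on $[0,T]$, and they have slopes $+\nu$ and $-\nu$ on $[T,T+h]$.

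Suppose that $|u-Lw|<L\nu h$ on $[0,T+h]$ for both. Then the mean of $u$ on $[T-1,T]$ exceeds its mean on $[0,1]$ by at least
$$L\nu(T-1)-2L\nu h=L\nu h.$$
Let $\Theta=\int_0^T|u-x_1|$, which is the total variation of $x_1$ on $[0,T]$. Writing $u=x_1+(u-x_1)$ shows that the two means differ by at most $2\Theta$. Hence $\Theta\ge L\nu h/2$.

For $t\in[T,T+h]\subset[0,5h]$, whatever input is applied after time $T$,
$$x_2(t)\ge e^{-5h}(\Theta-\varsigma T)\ge he^{-5h}\big(L\nu/2-4\varsigma\big)\ge\varsigma+5\nu h\ge\sqrt{\varsigma^2+w(t)^2}.$$
The third inequality uses $L\nu=10(\varsigma+\nu)e^{5h}$ and $h\ge1$. Thus $y_2=0$ on $[T,T+h]$ for both continuations. The state equations do not involve $w$, so by uniqueness the two inputs coincide on $[0,T+h]$. But the two values of $Lw(T+h)$ differ by $2L\nu h$, a contradiction.

One continuation therefore forces an error of at least $L\nu h$ during the round. Choose it, return $w$ to zero at speed $\nu$, and repeat. $\square$

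## VI. Conclusion

For smooth nonlinear plants with a known model, uniform exponential stability under constant inputs and steady-state non-resonance suffice to remove the gain restriction of FBO. One estimator serves all costs and gains. For strongly convex reduced costs, it gives global exponential stability, attains the open-loop asymptotic rate when the optimizer is fast, and tolerates sufficiently fast stable unmodelled dynamics. Its tracking lag grows logarithmically with the speed of the optimum, and on some plants no deterministic causal controller avoids this growth.

Several limitations remain. The values of $\delta$ and $N$ given by the proof may be conservative. The uniform exponent in Theorem 3.2(i) decreases like $1/\log L$. For two-timescale plants, we proved exponential stability only locally. Errors in the slow model, and disturbances that the steady-state output does not determine, are left for future work.

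## Appendix: Proofs

*Proof of Proposition 3.1:* In this proof, all constants depend only on the plant, $\Delta$ and $\lambda$. In particular, they do not depend on $\delta$ or $N$.

**Step 1: maps over one period.** For $v\in\mathcal W$, solve $\dot z=F(z,u(t),v)$ on $I_k$ from $z(t_k)=\xi(u_k,v)+e$, and set
$$\Psi_k(e,v):=z(t_{k+1})-\xi(u_{k+1},v).$$
Let $\Psi(e;u,v)$ be the same map for a constant input $u$, so that $\Psi(0;u,v)=0$. The reset in (8) preserves the transient. Hence, in every period,
$$\hat e_{k+1}=\Psi_k(\hat e_k,\hat w_k),\qquad e_{k+1}=\Psi_k(e_k,w_k)+O(d_k).\tag{18}$$

By the variational equations and Grönwall's inequality, the time-$\Delta$ flow has bounded derivatives in the initial state and in $v$. The flow and these derivatives are Lipschitz in the initial state, in $v$, and in the input with the supremum norm. Since $\xi$ also has a bounded Lipschitz derivative, the remainder
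$$R_k(e,v):=\Psi_k(\hat e_k+e,v)-\Psi(e;u_k,v)$$
satisfies, for all $e$ and $v$,
$$\|R_k(e,v)\|+\|DR_k(e,v)\|\le Cb_k.\tag{19}$$
In particular, $\|\hat e_{k+1}\|=\|R_k(0,\hat w_k)\|\le Cb_k$.

**Step 2: a Lyapunov function for constant inputs.** Let $\theta_0=e^{-(\alpha+\lambda)\Delta/2}<\theta$. Choose an integer $i_0\ge1$ with $Me^{-\alpha i_0\Delta}\le\theta_0^{i_0}$, and use the standard converse construction
$$V(e;u,v):=\max_{0\le i<i_0}\theta_0^{-i}\|\Psi^i(e;u,v)\|,$$
where $\Psi^i$ is the $i$-th iterate in $e$. By (2),
$$V(\Psi(e;u,v);u,v)\le\theta_0V(e;u,v).\tag{20}$$
The function $V$ is Lipschitz in all its arguments, and $\|e\|\le V\le C\|e\|$. Each $\Psi^i$ vanishes at $e=0$, and its derivative in $e$ is Lipschitz in $u$. Therefore
$$|V(e;u,v)-V(e;u',v)|\le C\|u-u'\|\min\{1,\|e\|\}.$$
Set $W_k=V(e_k;u_k,w_k)$ and $\hat W_k=V(\hat e_k;u_k,\hat w_k)$. Since $\Psi_k(e,v)=\Psi(e;u_k,v)+O(m_k)$, part (iii) follows from (18), (20) and the Lipschitz continuity of $V$.

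**Step 3: error in the predicted transient.** Put
$$\tilde e_k=e_k-\hat e_k,\qquad V_k=V(\tilde e_k;u_k,w_k),\qquad a_k=V_k+\|\tilde w_k\|.$$
By (18),
$$\tilde e_{k+1}=\Psi(\tilde e_k;u_k,w_k)+R_k(\tilde e_k,w_k)-R_k(0,\hat w_k)+O(d_k).$$
Using both bounds in (19), and then Step 2, we get
$$\tilde e_{k+1}=\Psi(\tilde e_k;u_k,w_k)+O\big(b_k\min\{1,a_k\}+d_k\big),\tag{21}$$
$$V_{k+1}\le\theta_0V_k+C\big(b_k\min\{1,a_k\}+d_k\big).\tag{22}$$

**Step 4: error after an update.** Let $Y(e,v)=H(\xi(u_{k+1},v)+e,u_{k+1},v)-\pi(u_{k+1},v)$. This map is Lipschitz, and both $Y$ and $D_vY$ are $O(\|e\|)$. By the definition of $\tilde y_k$,
$$\pi(u_{k+1},\hat w_k)+\tilde y_k-\pi(u_{k+1},w_{k+1})=Y(e_{k+1},w_{k+1})-Y(\hat e_{k+1},\hat w_k)+d_y(t_{k+1}).$$
The right-hand side has norm at most $C(\|\tilde e_{k+1}\|+b_k\min\{1,\|\tilde w_k\|\}+d_k)$. Since $w_{k+1}$ is a candidate in (8), Assumption 2.2 bounds $\sigma\|\tilde w_{k+1}\|$ by twice this norm. So at an update,
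$$\|\tilde w_{k+1}\|\le C\big(V_{k+1}+b_k\min\{1,a_k\}+d_k\big).\tag{23}$$

**Step 5: use of the test.** The maps $\Psi_k$ are Lipschitz uniformly in the input. By (18), every period therefore satisfies $V_{k+1}+\|\tilde y_k\|\le C(a_k+d_k)$. In a quiet period, (7) then gives
$$b_k\min\{1,a_k\}\le\delta(a_k+\|\tilde y_k\|)\le C\delta(a_k+d_k).$$
Combining this with (22) and (23), there is $K_0\ge1$ such that, for all $\delta\le1$,
$$V_{k+1}\le K_0(V_k+\|\tilde w_k\|+d_k)\quad\text{always},\tag{24a}$$
$$V_{k+1}\le\theta_0V_k+K_0\delta(V_k+\|\tilde w_k\|)+K_0d_k\quad\text{in quiet periods},\tag{24b}$$
$$\|\tilde w_{k+1}\|\le K_0(V_k+\delta\|\tilde w_k\|+d_k)\quad\text{at updates}.\tag{24c}$$

**Step 6: use of the counter.** Let $\beta=2K_0/\theta$. Choose any $\delta$ and $N$ with
$$\theta_0+K_0\delta(1+\beta)\le\theta,\qquad\theta^NK_0(1+\beta)\le1,$$
and define
$$E_k:=\max\{\|\tilde w_k\|,\ \beta\theta^{q_k}V_k\}.$$
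At every pause, $\|\tilde w_{k+1}\|\le E_k+d_k$. In an active period, (24a) gives
$$\beta\theta^{q_k+N}V_{k+1}\le\theta^NK_0(1+\beta)(E_k+d_k)\le E_k+d_k.$$
In a quiet period, (24b) gives
$$\beta\theta^{q_k}V_{k+1}\le\theta E_k+\beta K_0\theta^{q_k}d_k.$$
If $q_k\ge1$, dividing by $\theta$ gives $\beta\theta^{q_{k+1}}V_{k+1}\le E_k+\beta K_0d_k$. If $q_k=0$, the period is an update. Then $K_0V_k\le\theta E_k/2$ and $K_0\delta\le\theta/2$, so (24c) gives $\|\tilde w_{k+1}\|\le\theta E_k+K_0d_k$. This proves (i).

At a pause, $j_k=0$. At an update,
$$j_k\le\|\tilde w_k\|+\|\tilde w_{k+1}\|+d_k\le2E_k+Cd_k.$$
Summing (i) gives
$$(1-\theta)\sum_{\text{updates }i<k}E_i\le E_0+C\sum_{i<k}d_i,$$
which proves (ii).

Under the hypotheses of (iv), part (ii) gives $j_k\to0$, and then (iii) gives $e_k,\hat e_k\to0$. Hence $b_k\to0$, and all late periods are quiet. The counter reaches zero, every later period is an update, and (i) gives $E_k\to0$. $\square$
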